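# Reconstruction of an extensive number of memories from temporally asymmetric connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the memories stored in a network of $N$ neurons be read from its synaptic weights when their number $P$ is proportional to $N$? For the symmetric Hebb rule, no efficient method is known. We prove that the problem can be solved in polynomial time when independent random patterns are stored by a temporally asymmetric rule as a sequence with a beginning and an end. The ends can be located in the connectivity, and the other memories are decoded from there without accumulation of errors. The method handles noisy, non-linear synapses and a broad class of unknown plasticity kernels, provided that the noise is below a kernel-dependent level and the load $P/N$ is below a small constant. For a long, pure sequence of binary patterns, it works at every noise level below the information-theoretic threshold, and its error approaches the Bayes-optimal error as the load decreases. For linear synapses with sufficiently weak noise, a second algorithm reconstructs such a sequence at every fixed load below one.

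## Introduction

Synaptic wiring diagrams raise the prospect of reading what a circuit has learned from its connectivity alone. Goldt, Krzakala, Zdeborová and Brunel [1] turned this into an inference problem: recover $P$ random patterns from a noisy, rectified Hebbian matrix on $N$ neurons. They analysed a message-passing algorithm for fixed $P$, and observed numerically that it breaks down at a number of patterns growing like $N^{0.5}$ to $N^{0.7}$. Associative networks, however, can store a number of patterns proportional to $N$. Reconstruction in this extensive regime was left open, as was the treatment of asymmetric networks that store sequences.

The extensive regime has remained out of reach for the symmetric rule. Semidefinite programming decomposes a noiseless Hebbian matrix of binary patterns when $P=O(\sqrt N)$ [2]. Efficient independent component analysis based on kurtosis reaches the same scale, and a low-degree lower bound for that problem matches it [3]. Decimation treats extensive rank by the replica method, but relies on a search with no polynomial-time guarantee [4]. Simulations indicate that extensive-rank factorisation is hard even where it is statistically possible [5]. Work on asymmetric networks has mostly concerned their dynamics [6–8], although chain motifs have recently been extracted numerically from weight matrices [9].

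Here we show that the second open problem gives access to the first. When plasticity links each pattern to its successor, the two ends of the sequence leave a detectable trace in the connectivity, and the whole sequence can be decoded from it. To our knowledge, these are the first polynomial-time guarantees for recovering an extensive number of dense random patterns from a Hebbian matrix alone. They do not cover the exactly symmetric rule.

### The task: reconstructing memories and their order

#### The network model

The patterns $x^1,\dots,x^P$ are the columns of $X\in\mathbb R^{N\times P}$. The entries of $X$ are independent with a fixed law $p_X$, which is bounded and has mean zero and variance one. After rescaling, this includes the binary, sparse and low-coding-level priors of [1]. We write $x_i\in\mathbb R^P$ for the row of neuron $i$, and set $V=X/\sqrt N$.

#### The learning rule

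An *association matrix* $C\in\mathbb R^{P\times P}$ specifies how strongly each pattern is linked to each other pattern. For $i\ne j$ we observe
$$
J_{ij}=\Phi(W_{ij}-\tau+\zeta_{ij}),\qquad W=\frac{XCX^\top}{\sqrt N}. \tag{1}
$$
The noise variables $\zeta_{ij}\sim\mathcal N(0,\sigma^2)$ are independent over ordered pairs. The function $\Phi$ is fixed and measurable, for example the rectifier $\max(0,\cdot)$ of [1].

The Hebb rule is $C=I$. A pure sequence is $C=S$, where $Se_\mu=e_{\mu+1}$ for $\mu<P$ and $Se_P=0$. An attractor network that retains a trace of the order of learning is $C=I+\lambda S$. A general plasticity kernel $(c_t)$ gives $C_{\mu\nu}=c_{\mu-\nu}$.

Let $P_w$ be the law of $J=\Phi(w-\tau+\zeta)$. Its score is $\mathsf s_w=\mathbb E[\zeta\mid J]/\sigma^2$, and its Fisher information is $\mathcal I(w)=\mathbb E\,\mathsf s_w^2$. As in [1], the *effective noise* is $\Delta=1/\mathcal I(0)$, which we assume is finite.

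### Solving the inference problem from the ends of the sequence

The Hebbian matrix $XX^\top$ is unchanged when the patterns are mixed by a rotation, so its spectrum singles out no pattern. A sequence behaves differently:
$$
[S,S^\top]=SS^\top-S^\top S=e_Pe_P^\top-e_1e_1^\top. \tag{2}
$$
This commutator has rank two, however long the sequence is. It therefore survives the errors of small but constant operator norm that an extensive load produces.

Once an end is known, the connectivity leads to the next memory. Repeating this linear step would accumulate errors. We therefore use the non-Gaussianity of the patterns to restore a fixed accuracy after every step.

The resulting decoding wave resembles that of spatially coupled codes [10], although here no pattern is known in advance. We borrow the preprocessing of the weights by the Fisher score from [1, 11]. The Hessian of the log-characteristic function, which we use to separate patterns, comes from [12, 13].

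## Results

### An algorithm for reconstruction at extensive load

We first state when the patterns are visible above the noise. Put $T_\phi=(e^{\mathrm i\phi}C+e^{-\mathrm i\phi}C^\top)/\sqrt2$. Given $\Lambda\ge1$, an integer $m\ge1$ and $\Delta_1>0$, call $C$ *admissible* if all its rows and columns have $\ell^1$ norm at most $\Lambda$, and
$$
\frac1{2\pi}\int_0^{2\pi}T_\phi^{2m}\,d\phi\succeq\Delta_1^m I. \tag{3}
$$
For $m=1$, this says $CC^\top+C^\top C\succeq2\Delta_1I$.

Given $\gamma>0$, call memory $\mu$ an *anchor* if $\|[C,C^\top]e_\mu\|\ge\gamma$. Call $\mu$ and $\nu$ *linked* if $|C_{\mu\nu}|\ge\gamma$ or $|C_{\nu\mu}|\ge\gamma$. A memory is *reachable* if it is an anchor or is joined to one by a path of links. The path may have any length.

**Theorem 1.** *Fix the prior, the parameters of (1), and $\Lambda,m,\Delta_1$ with $\Delta<\Delta_1$. There is $a>0$ such that, for all $\gamma,\varepsilon\in(0,1)$, there are $\alpha>0$ and an algorithm with the following property. It holds with probability tending to one as $N\to\infty$, uniformly over $P\le\alpha N$ and admissible $C$.*

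*Given $J$ and $P$, but not $C$, the algorithm returns an unlabelled list of vectors $u^\mu\in\mathbb R^N$ and numbers $\hat C_{\mu\nu}$. The vectors correspond to distinct memories, including every reachable one. For some signs $s_\mu$,*
$$
\|V^\top u^\mu-s_\mu e_\mu\|\le\varepsilon,\quad \|u^\mu\|\le\frac1a,\quad \|u^\mu\|_\infty\le\varepsilon,\quad |\hat C_{\mu\nu}-s_\mu s_\nu C_{\mu\nu}|\le\varepsilon. \tag{4}
$$
*The running time is $N^{O(1)}\exp\big(O(\|[C,C^\top]\|_F^2)\big)$. If $m=1$ and $\Delta<\Delta_1/30$, one can take $a^2=1-30\Delta/\Delta_1$.*

Thus $s_\mu u^\mu$ has correlation at least $a-O(\varepsilon)$ with its own pattern, while its squared overlaps with all other patterns sum to at most $\varepsilon^2$. Under the last condition, $s_\mu\sqrt N u^\mu$ estimates $x^\mu$ with mean-squared error $O(\Delta/\Delta_1+\varepsilon)$. Running times count arithmetic operations and evaluations of fixed scalar functions.

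### Which learning rules can be read?

**Proposition 1.** *In each case below, there are fixed $\Lambda,m,\gamma$ such that, for all sufficiently large $P$, the matrix $C$ is admissible, every memory is reachable, and $\|[C,C^\top]\|_F$ is bounded.*

*(a) $C=S$, for any $\Delta_1<2$.*

*(b) $C=I+\lambda S$ with $0<|\lambda|<1$, for any $\Delta_1<2(1-|\lambda|)^2$.*

*(c) $C_{\mu\nu}=c_{\mu-\nu}$, for $m=1$ and some $\Delta_1>0$, provided that:*

- *$\sum_t|c_t|$ and $\sum_t|t|c_t^2$ are finite, and $(c_1,c_{-1})\ne(0,0)$;*
- *the function $\sum_tc_te^{\mathrm it\omega}$ has no real zero;*
- *$(c_{-t})_{t\ge1}$ equals neither $(c_t)_{t\ge1}$ nor $(-c_t)_{t\ge1}$.*

In these cases, if $\Delta<\Delta_1$, all memories are recovered in polynomial time up to a positive load. In (b), any fixed asymmetry suffices, however weak. The last condition in (c) says that the associated Toeplitz operator is not normal [14].

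### Reconstructing binary patterns: when is recovery possible?

For uniform $\pm1$ patterns we determine the optimal error at small load. Define
$$
\mathsf{mse}(\hat X)=\min_{\pm}\frac{\|\hat X\pm X\|_F^2}{NP},\qquad F(r)=\mathbb E\tanh(r+\sqrt r z),\quad z\sim\mathcal N(0,1).
$$
Let $q^*$ be the largest solution of
$$
q=F(2q/\Delta). \tag{5}
$$
The function $F$ is increasing and strictly concave, with $F(0)=0$ and $F'(0)=1$ [15]. Hence $q^*>0$ exactly when $\Delta<2$.

**Theorem 2.** *Let the patterns be uniform $\pm1$. For every $\varepsilon>0$ there is $\lambda_0>0$ such that the following holds for $C=S$, and for $C=I+\lambda S$ with any fixed $0<|\lambda|\le\lambda_0$. There are $\alpha>0$ and $P_0$ such that, for all large $N$ and all $P_0\le P\le\alpha N$:*

*(i) a polynomial-time algorithm achieves $\mathbb E\,\mathsf{mse}\le1-q^*+\varepsilon$;*

*(ii) every estimator has $\mathbb E\,\mathsf{mse}\ge1-q^*-\varepsilon$.*

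Equation (5) is the single-pattern state evolution of [1], with a factor 2 because each pair of neurons now has two independently noisy synapses. At small load, an extensive sequence can therefore be read almost as accurately as a single memory.

### Reconstructing at high load

The constant $\alpha$ above is small, and we have not computed it. At weak noise, a different algorithm reaches an explicit range.

**Theorem 3.** *Let the patterns be uniform $\pm1$, and fix any $\alpha<1$. There are constants $\varepsilon_0,K,P_0>0$ and a polynomial-time algorithm such that the following holds with probability tending to one over $X$, uniformly in $P_0\le P\le\alpha N$. Given $P$ and any matrix $Y$ with*
$$
\varepsilon:=\|Y-VSV^\top\|\le\varepsilon_0,
$$
*the algorithm returns all patterns in order, up to one global sign, each with at most $K\varepsilon^2N$ wrong entries.*

The perturbation may be adversarial, and reconstruction is exact when it vanishes. For linear synapses, $\Phi(x)=x$, take $Y_{ij}=(J_{ij}+\tau)/\sqrt N$ with zero diagonal. Then $\varepsilon\le2\sigma+o(1)$. The range $\alpha<1$ extends well beyond the capacity $0.269$ computed for replay of a cyclic sequence by the network itself [7].

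## Discussion

For the rules considered here, the order of learning makes an extensive number of memories efficiently readable. It supplies a few memories that can be found spectrally, and a route from them to all the others. Several questions remain.

**Symmetric rules and closed cycles.** If $C=I$, or if the last pattern is linked back to the first, then $[C,C^\top]=0$ and there is no anchor. We prove neither tractability nor hardness in these cases.

**Many separate sequences.** For $k$ disjoint sequences, $\|[C,C^\top]\|_F^2=2k$. The proof of Proposition 1(a) applies if each is longer than a suitable constant. Theorem 1 then takes polynomial time for $k=O(\log N)$. We do not know the largest tractable $k$.

**The full phase diagram.** Theorem 2 describes small load at any noise, and Theorem 3 describes weak noise at any load below one. The boundary between these regimes is open. Our constants are not optimised, and we make no claim about performance at the size of present connectomes.

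## Methods

### Conventions and standard estimates

Norms are Euclidean or operator norms. The letter $K$ denotes constants that depend on the fixed parameters, but not on $N$, $P$ or $\alpha$. "With high probability" (whp) means with probability tending to one, uniformly in $P\le\alpha N$ and admissible $C$. We write $A\approx B$ if, for each $\varepsilon>0$ and all sufficiently small $\alpha$, $\|A-B\|\le\varepsilon$ whp. Scalar errors of this kind are written $o(1)$.

We use four standard facts. The first three follow from the Hanson–Wright, Hoeffding and Bernstein inequalities and a union bound over nets [16]. Their failure probabilities are exponentially small in $N$.

**(F1)** If $G$ is independent of $X$ and $\|G\|\le K$, then $V^\top GV\approx(\operatorname{tr}G/N)I$. In particular $\|V\|\le2$ whp.

**(F2)** Let $G$ have independent, centred, bounded entries. If $U,U'$ are independent of $G$, have norm at most $K$ and have at most $KP$ columns, then $U^\top GU'/\sqrt N\approx0$.

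**(F3)** Let $G$ have between $N/K$ and $N$ i.i.d. centred $K$-subgaussian rows of dimension at most $KP$. Their empirical second moment is $\approx$ its expectation. For fixed $\beta$, whp every submatrix with at most $\beta N$ rows has norm at most $K\sqrt N\big(\sqrt{\beta\log(e/\beta)}+\sqrt\alpha\big)$.

**(F4)** Let $x\sim p_X^{\otimes P}$, let $\psi$ be smooth, and put $D_\psi(x)=\|\nabla\psi(x)\|^2+\sum_\mu\sup|\partial_\mu^2\psi|^2$. Suprema are over the smallest cube containing the support. Then $\operatorname{Var}\psi\le K\,\mathbb ED_\psi$, and $\psi-\mathbb E\psi$ is subgaussian with variance proxy $K\sup D_\psi$. Indeed, the squared one-coordinate oscillations of $\psi$ sum to at most $KD_\psi$, so Theorems 3.1 and 6.7 of [17] apply.

### Linearising the synapses

Truncating and standardising the score gives a bounded function $f$ with mean zero and variance one under $P_0$. The number $\theta=\mathbb E_{P_0}[f\mathsf s_0]$ can be made arbitrarily close to $\Delta^{-1/2}$.

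Put $Z_{ij}=f(\Phi(\zeta_{ij}-\tau))/\sqrt N$, with independent copies on the diagonal. This matrix has i.i.d. entries and is independent of $X$. Apply $f$ entrywise to $J$, with zero diagonal. Let $\hat g$ be the average entry of $f(J)$ over a fixed block $\mathcal A\times\mathcal A$ with $|\mathcal A|\ge N/2$, and set
$$
Y=\big(f(J)-\hat g\,\mathbf 1\mathbf 1^\top\big)/\sqrt N.
$$

**Lemma 1.** $Y\approx\theta VCV^\top+Z$.

The main step bounds a kernel random matrix; see [18] for related bounds in the symmetric case.

*Proof.* The function $g(w)=\mathbb E_{P_w}f$ has bounded first and second derivatives, with $g(0)=0$ and $g'(0)=\theta$. Thus $r(w)=g(w)-\theta w$ satisfies $|r''|\le K$ and $|r'(w)|\le K\min(1,|w|)$. Off the diagonal, write
$$
f(J_{ij})=\sqrt NZ_{ij}+\theta W_{ij}+r(W_{ij})+\xi_{ij}.
$$
Diagonal corrections are negligible because $|W_{ii}|/\sqrt N\le K\alpha$.

*The term $\xi$.* Given $X$, the $\xi_{ij}$ are independent, centred and bounded. Their variance tends to zero with $W_{ij}$, by continuity of translation in $L^2$. When $\|V\|\le2$, each row and column of $W$ has squared norm at most $KP$, so it has at most $K\sqrt\alpha N$ entries larger than $\alpha^{1/4}$ in modulus. The largest row or column sum of variances is therefore $v=o(1)N$. The bound $\|\xi\|\le K(\sqrt v+\sqrt{\log N})$, valid whp [19], gives $\xi/\sqrt N\approx0$.

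*Column means of $r(W)$.* Put $\rho(x')=\mathbb E_x\,r(x^\top Cx'/\sqrt N)$ and $\bar g=\mathbb E\rho$. Bessel's inequality gives $\|\nabla\rho\|^2\le K\alpha/N$, and $|\partial_\mu^2\rho|\le K/N$. By (F4), $\sum_j(\rho(x_j)-\bar g)^2\le K\alpha$ whp. The matrix with entries $(\rho(x_j)-\bar g)/\sqrt N$ is thus $\approx0$.

*The centred part.* Let $E_{ij}=r(W_{ij})-\rho(x_j)$, with zero diagonal. First consider a block $E_{\mathcal N\mathcal N^c}$, for a fixed set $\mathcal N$ of neurons. Condition on the rows $x_j$, $j\notin\mathcal N$, with $\|V_{\mathcal N^c}\|\le2$. For a unit vector $u$, the coordinates of $E_{\mathcal N\mathcal N^c}u$ are independent centred copies of
$$
\psi(x)=\sum_ju_jr(w_j),\qquad w=V_{\mathcal N^c}C^\top x.
$$
The entries of $Cx_j$ are bounded, so $|\partial_\mu^2\psi|\le K/\sqrt N$. Consequently
$$
D_\psi\le K\sum_ju_j^2\min(1,w_j^2)+K\alpha,
$$
where $\|w\|^2\le KP$ and $\mathbb Ew_j^2\le K\alpha$.

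Split $u$ into a flat part, with entries at most $\alpha^{-1/4}N^{-1/2}$ in modulus, and a sparse part, with at most $\sqrt\alpha N$ non-zero entries.

- For flat $u$, the variance proxy is $K\sqrt\alpha$. Take nets of size $9^N$ for the unit ball and for the convex body of flat vectors, each in its own norm. A union bound gives $\|E_{\mathcal N\mathcal N^c}u\|\le K\alpha^{1/4}\sqrt N$ for all flat $u$.
- For sparse $u$, the variance is at most $K\alpha$ and the proxy is at most $K$. By Bernstein's inequality, $\|E_{\mathcal N\mathcal N^c}u\|^2\le(K\alpha+\alpha^{1/8})N$ except with probability $e^{-\alpha^{1/4}N/K}$. Nets for all supports have total size $e^{K\sqrt\alpha\log(1/\alpha)N}$, so the bound holds uniformly up to a constant factor.

Hence $E_{\mathcal N\mathcal N^c}/\sqrt N\approx0$, with exponentially small failure probability. The matrix $E$ is four times the average of these blocks over all $\mathcal N$, and their norms are deterministically polynomial in $N$. Jensen's inequality for $(\|\cdot\|/\sqrt N-\varepsilon)_+$ gives $E/\sqrt N\approx0$.

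This proves the lemma with $\bar g$ in place of $\hat g$. Test that statement on both sides against $e=\mathbf 1_{\mathcal A}/\sqrt{|\mathcal A|}$. By (F2), $V^\top e\approx0$ and $e^\top Ze\approx0$. Thus $\sqrt N(\hat g-\bar g)\approx0$. ∎

### Finding a subspace that sees every pattern

Split the neurons into $\mathcal A$ and $\mathcal B$, with $|\mathcal B|=\delta N$. Choose $f$ and $\delta<1/2$ so that $\bar\theta=\theta\sqrt{1-\delta}$ satisfies $t_1:=\bar\theta\sqrt{\Delta_1}>1$.

**Lemma 2.** *From $Y_{\mathcal{AA}}$ one can compute a matrix $U$, with at most $KP$ columns, $\|U\|\le1$ and row norms at most $\alpha^{1/4}$, such that $M=V_{\mathcal A}^\top U$ satisfies $MM^\top\succeq a_1^2I$ whp. Here $a_1>0$ does not depend on $\alpha$. If $m=1$ and $\Delta<\Delta_1/30$, one can arrange $a_1^2=1-29\Delta/\Delta_1$.*

*Proof.* Fix $1<t_0<\min(t_1,2)$, and define $\eta$ by $t_0+1/t_0=2+2\eta$. For each of $2m+1$ equally spaced angles $\phi$, form
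$$
H_\phi=\frac{e^{\mathrm i\phi}Y_{\mathcal{AA}}+e^{-\mathrm i\phi}Y_{\mathcal{AA}}^\top}{\sqrt{2(1-\delta)}}\approx G_\phi+\bar V(\bar\theta T_\phi)\bar V^\top,\qquad \bar V=\frac{V_{\mathcal A}}{\sqrt{1-\delta}}.
$$
Here $G_\phi$ is a Wigner matrix independent of $X$. Its spectrum converges to the semicircle law and its norm to 2 [20].

Let $\mathcal U$ be the real span of the real and imaginary parts of all eigenvectors of these matrices with eigenvalue outside $[-2-\eta,2+\eta]$. Each angle contributes at most $P$ eigenvectors whp, so $\dim\mathcal U\le KP$.

By (F1), $\bar V^\top G_\phi^k\bar V$ is $\approx$ the $k$th semicircle moment times $I$. Expanding powers of $H_\phi$ therefore gives the same expressions as for a rank-one perturbation. For each polynomial $p$,
$$
\bar V^\top p(H_\phi)\bar V\approx\tilde p(\bar\theta T_\phi),\qquad\tilde p(t)=\int p\,d\omega_t. \tag{6}
$$
The probability measure $\omega_t$ has Cauchy transform $(g_{\rm sc}^{-1}-t)^{-1}$, where $g_{\rm sc}^{-1}$ is the reciprocal of the semicircle's Cauchy transform. For $|t|>1$, it has an atom of mass $1-t^{-2}$ at $t+1/t$. By uniform approximation, (6) holds for every continuous $p$.

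The average of $T_\phi^{2m}$ over our angles equals the integral in (3). For any unit $v\in\mathbb R^P$, some angle thus has $v^\top(\bar\theta T_\phi)^{2m}v\ge t_1^{2m}$. The spectral measure of $\bar\theta T_\phi$ at $v$ then gives the set $\{|t|>t_0\}$ mass at least
$$
b=\frac{t_1^{2m}-t_0^{2m}}{(\sqrt2\,\theta\Lambda)^{2m}}.
$$
Apply (6) to a function $0\le p\le1$ that vanishes for $|x|\le2+\eta$ and equals one for $|x|\ge2+2\eta$. Uniformly in $v$,
$$
\|\Pi_{\mathcal U}\bar Vv\|^2\ge b(1-t_0^{-2})-o(1).
$$

Take an orthonormal basis matrix of $\mathcal U$, and obtain $U$ by setting to zero its rows of norm above $\alpha^{1/4}$. There are at most $K\sqrt\alpha N$ such rows. By (F3), removing them changes $M$ by $\approx0$. This proves the first claim.

For the second, let $z\perp\mathcal U$ be a unit vector. Then $\|H_\phi z\|\le2+\eta$, so $\bar\theta\|T_\phi\bar V^\top z\|\le5$. Averaging the square over angles gives $\|\bar V^\top z\|^2\le25/(\bar\theta^2\Delta_1)$. Hence $\bar V^\top\Pi_{\mathcal U}\bar V\succeq\big(1-25/(\bar\theta^2\Delta_1)-o(1)\big)I$. Take $\delta$ small and $\theta^2$ close to $1/\Delta$. ∎

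### Estimating the associations in an unknown basis

**Lemma 3.** *There is a fixed continuous even function $h$, strictly increasing on $[0,1]$ with $h(0)=0$, for which the following holds. One can compute $\hat C$, $\hat M$ and, for any unit $w\in\mathbb R^P$, a symmetric matrix $\hat D(w)$, such that for one orthogonal matrix $O$,*
$$
\hat C\approx OCO^\top,\qquad\hat M\approx OM,\qquad\hat D(w)\approx O\operatorname{diag}\big(h((O^\top w)_\mu)\big)O^\top. \tag{7}
$$
*The last approximation holds simultaneously for all $w$.*

*Proof.* For $i\in\mathcal B$, stack the compressed incoming and outgoing weights:
$$
y_i=\sqrt N\begin{pmatrix}U^\top Y_{i\mathcal A}^\top\\U^\top Y_{\mathcal Ai}\end{pmatrix}.
$$
Replacing $Y$ by $\theta VCV^\top+Z$ gives
$$
y_i^0=Lx_i+\bar U^\top z_i,\qquad L=\theta\begin{pmatrix}M^\top C^\top\\M^\top C\end{pmatrix},\qquad\bar U=\operatorname{diag}(U,U).
$$
The vector $z_i$ has i.i.d. bounded standardised entries and is independent of $x_i$. Let $\mathsf Y,\mathsf Y^0$ have rows $y_i,y_i^0$. Lemma 1 gives $\mathsf Y/\sqrt N\approx\mathsf Y^0/\sqrt N$.

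Condition on the patterns and noise within $\mathcal A$. The $y_i^0$ are then i.i.d. and subgaussian. Since $T_\phi^{2m}\preceq KT_\phi^2$, condition (3) implies $CC^\top+C^\top C\succeq I/K$. By Lemma 2, $L^\top L\succeq I/K$.

*Whitening.* By (F3), $\mathsf Y^\top\mathsf Y/|\mathcal B|-\bar U^\top\bar U\approx LL^\top$. Use the top $P$ eigenpairs of the left side to form a matrix $R$ with $P$ columns and $RR^\top\approx LL^\top$. Let $Q=R^+$ be its pseudo-inverse. Then $\|Q\|\le K$ and $(QL)(QL)^\top\approx I$. Hence $QL\approx O$ for an orthogonal $O$, and $R\approx LO^\top$.

*The matrices $\hat C$ and $\hat M$.* We have $\mathsf Y^{0\top}X_{\mathcal B}/|\mathcal B|\approx L$ by (F3), and $\mathsf Y^{0\top}Z_{\mathcal{BB}}\mathsf Y^0/N\approx0$ by (F2). Therefore
$$
\hat C:=\frac{N}{\theta|\mathcal B|^2}\,Q\mathsf Y^\top Y_{\mathcal{BB}}\mathsf YQ^\top\approx OCO^\top.
$$
The upper and lower halves of $R$ satisfy $R_1^\top\approx\theta\hat C\,OM$ and $R_2^\top\approx\theta\hat C^\top OM$. Thus
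$$
\hat M:=\theta^{-1}(\hat C^\top\hat C+\hat C\hat C^\top)^{-1}(\hat C^\top R_1^\top+\hat CR_2^\top)\approx OM.
$$

*The matrices $\hat D(w)$.* For $l=0,1,2$, simultaneously for all $\|u\|,\|v\|\le1$,
$$
\frac1{|\mathcal B|}\sum_{j\in\mathcal B}e^{\mathrm iv\cdot y_j}(u\cdot y_j)^l\approx\mathbb E\,e^{\mathrm iv\cdot y^0}(u\cdot y^0)^l. \tag{8}
$$
To see this, let $u',v'$ be the nearest points of a $\beta$-net. Replacing $u\cdot y_j$ by $u'\cdot y_j^0$ costs $K\beta+o(1)$, by Cauchy–Schwarz. For small $\alpha$, the phases $v\cdot y_j$ and $v'\cdot y_j^0$ have mean-square difference at most $K\beta^2$. They therefore differ by more than $\sqrt\beta$ for at most $K\beta N$ indices. By (F3), the contribution of those indices vanishes with $\beta$ and $\alpha$. At the $(3/\beta)^{KP}$ pairs of net points, apply Bernstein's inequality. Choosing first $\beta$ and then $\alpha$ proves (8).

Let $\Sigma(v)=-\nabla^2\log\mathbb Ee^{\mathrm iv\cdot y^0}$, and let $\hat\Sigma(v)$ be its empirical version based on the $y_j$. On a ball of small constant radius, the characteristic function has modulus at least $1/2$. There, (8) gives $\hat\Sigma\approx\Sigma$ uniformly.

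Put $\chi(t)=-(\log\mathbb E_{p_X}e^{\mathrm itx})''-1$, and define $\chi_z$ in the same way for an entry of $z_i$. Independence gives
$$
\Sigma(v)-\Sigma(0)=L\operatorname{diag}\big(\chi(L^\top v)\big)L^\top+\bar U^\top\operatorname{diag}\big(\chi_z(\bar Uv)\big)\bar U.
$$
The last term is $\approx0$, because $\chi_z(0)=0$ and $\|\bar Uv\|_\infty\le\alpha^{1/4}$. For a small constant $s>0$, it follows that
$$
\Theta(w):=Q\big(\hat\Sigma(sQ^\top w)-\hat\Sigma(0)\big)Q^\top\approx O\operatorname{diag}\big(\chi(sO^\top w)\big)O^\top.
$$
Take $\hat D=\operatorname{Re}(\Theta\Theta^*)$ and $h(t)=|\chi(st)|^2$.

A bounded law of variance one is not Gaussian. Hence $|\chi(t)|^2=\chi(t)\chi(-t)$ is analytic near zero, even, non-negative and not identically zero. It vanishes at zero, so it increases strictly on a small interval to the right. Thus $h$ has the required properties for small $s$. ∎

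### Decoding from the anchors: proof of Theorem 1

The remaining argument is deterministic. Suppose that the errors in (7) are at most a sufficiently small constant $\epsilon$. For the analysis, rotate coordinates so that $O=I$. Put $\gamma_1=\gamma/(6\Lambda^2)$.

**Separating a mixture.** Given a unit vector $v$, perform these steps:

1. Let $\mathcal S$ be the span of the eigenvectors of $\hat D(v)$ with eigenvalue above $h(\gamma_1)/2$.
2. For each $w$ in a $0.1$-net of the unit sphere of $\mathcal S$, test whether the top eigenvalue of $\hat D(w)$ exceeds $h(0.9)$.
3. If it does, output the top eigenvector of $\hat D(w)$.

By Weyl's inequality, $\dim\mathcal S$ is at most the number of coordinates with $h(v_\mu)>h(\gamma_1)/4$. This number is bounded because $\|v\|=1$. The net therefore has bounded size.

*Every output is within $K\epsilon$ of some $\pm e_\mu$.* If $w$ passes the test, one coordinate has modulus at least $0.8$, and all others have modulus at most $0.6$. The matrix $\operatorname{diag}(h(w))$ then has a top spectral gap of at least $h(0.8)-h(0.6)$. The claim follows from eigenvector perturbation.

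*Every $\mu$ with $|v_\mu|\ge\gamma_1$ is represented.* From $\|(\hat D(v)-h(v_\mu))e_\mu\|\le\epsilon$, the vector $e_\mu$ lies within $2\epsilon/h(\gamma_1)$ of $\mathcal S$. Some net point has $w_\mu\ge0.95$. It passes the test and yields memory $\mu$.

The accuracy of an output does not depend on the accuracy of the input. This is why errors do not accumulate.

**Finding the anchors.** Let $\mathcal K$ be the span of the eigenvectors of $[\hat C,\hat C^\top]$ with eigenvalue of modulus above $\gamma/2$. By Weyl's inequality, $\dim\mathcal K\le16\|[C,C^\top]\|_F^2/\gamma^2$. For an anchor $\mu$,
$$
(0.9\gamma)^2\le\|[\hat C,\hat C^\top]e_\mu\|^2\le\gamma^2/4+4\Lambda^4\|\Pi_{\mathcal K}e_\mu\|^2.
$$
Thus $\|\Pi_{\mathcal K}e_\mu\|\ge2\gamma_1$. A $\gamma_1$-net of the unit sphere of $\mathcal K$, of size $e^{O(\dim\mathcal K)}$, contains a point with $|v_\mu|\ge\gamma_1$. Separating all its points finds every anchor.

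**Following the links.** Keep a list of outputs, discarding any whose inner product with a listed vector exceeds $1/2$ in modulus. For each new vector $w$, separate the normalised vectors $\hat Cw$ and $\hat C^\top w$, when they are non-zero. If $w$ represents $\mu$ and $\nu$ is linked to $\mu$, one of them has $\nu$th coordinate of modulus at least $\gamma/(4\Lambda)\ge\gamma_1$. Every reachable memory is therefore found with at most $2P$ further separations.

**Returning to the neurons.** For each listed vector $w^\mu$, output
$$
u^\mu=U\hat M^\top(\hat M\hat M^\top)^{-1}w^\mu,
$$
extended by zero on $\mathcal B$. Also output the numbers $w^{\mu\top}\hat Cw^\nu$. Lemmas 2 and 3 give (4) for any fixed $a<a_1$, once $\alpha$ is small enough. ∎

### Checking the learning rules: proof of Proposition 1

In (a) and (b), the commutator is a non-zero multiple of (2), and consecutive memories are linked. Only (3) needs checking.

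**(a)** We have $T_\phi=D_\phi T_0D_\phi^*$ with $D_\phi=\operatorname{diag}(e^{\mathrm i\mu\phi})$. The left side of (3) is thus the diagonal part of $T_0^{2m}$. Each entry is $2^{-m}$ times the number of closed walks of length $2m$ from a vertex of the path. For $P\ge2m+1$, this number is at least the Catalan number $\binom{2m}{m}/(m+1)$, whose $m$th root tends to 4.

**(b)** Every eigenvalue of $T_\phi$ has modulus at least $\sqrt2(|\cos\phi|-|\lambda|)_+$. The $m$th root of the average $2m$th power of this function tends to $2(1-|\lambda|)^2$.

**(c)** Let $\bar C$ be convolution by $c$ on $\mathbb Z$, and let $\Pi$ project onto $\{1,\dots,P\}$. Since $\bar C$ is normal,
$$
[C,C^\top]=\Pi\bar C^\top(I-\Pi)\bar C\Pi-\Pi\bar C(I-\Pi)\bar C^\top\Pi.
$$
Its Frobenius norm is bounded, because $\|(I-\Pi)\bar C\Pi\|_F^2\le\sum_t|t|c_t^2$, and likewise for $\bar C^\top$. For fixed $\mu,\nu\ge1$, as $P\to\infty$,
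$$
[C,C^\top]_{\mu\nu}-[C,C^\top]_{\mu+1,\nu+1}\longrightarrow c_{-\mu}c_{-\nu}-c_\mu c_\nu.
$$
By the last hypothesis, some such limit is non-zero. There is therefore an anchor for a fixed small $\gamma$, and consecutive memories are linked.

Let $T$ be the Toeplitz operator on the half-line. Its symbol is continuous and has no zero, so $T$ is Fredholm. By Coburn's lemma, $T$ or $T^\top$ is injective [21]. Hence $\|Tv\|+\|T^\top v\|\ge\kappa\|v\|$ for some $\kappa>0$.

Let $D$ be diagonal, equal to one up to $P/3$, zero beyond $2P/3$, and linear in between. Summability of $c$ gives $\|[C,D]\|\to0$ and $\|(T-C)D\|\to0$, and likewise for the transposes. For unit $v\in\mathbb R^P$, we obtain $\kappa\|Dv\|\le\|Cv\|+\|C^\top v\|+\epsilon_P$, where $\epsilon_P\to0$. Reversing the order of the indices gives the same bound for $(I-D)v$. Adding the two proves (3) with $m=1$. ∎

### Reaching the optimal error: proof of Theorem 2(i)

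Put $d=1$ if $C=S$, and $d=0$ if $C=I+\lambda S$. In this subsection and the next, $\approx$ and $o(1)$ also absorb errors that vanish with $\lambda$. Thus $C\approx S^d$. The parameter $\alpha$ is chosen after $\lambda$, which is possible because $a$ in Theorem 1 does not depend on $\gamma$.

If $\Delta\ge2$, the zero estimator suffices. Otherwise we refine the estimates using held-out neurons, a device familiar from community detection [22].

Choose $\theta^2$ close to $1/\Delta$ and $\delta$ small, so that the recursion
$$
q_{t+1}=(1-\delta)F(2\theta^2q_t)
$$
converges from any $q_0>0$ to a limit above $q^*-\varepsilon/4$.

A subnetwork $\mathcal N$ is an instance of (1) with association matrix $\sqrt{|\mathcal N|/N}\,C$. For small $\delta$ and $\lambda_0$, Theorem 1 applies whenever $|\mathcal N|\ge(1-\delta)N$. The estimated associations reveal the order and the relative signs of the patterns. Suppose for now that the global sign is also correct. After rescaling, we have vectors supported on $\mathcal N$ such that, for $t=0$ and a constant $q_0>0$,
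$$
V^\top u^\mu\approx e_\mu,\qquad\|u^\mu\|_\infty\approx0,\qquad\|u^\mu\|^2\le1/q_t+o(1). \tag{9}
$$
They depend only on the patterns and noise within $\mathcal N$.

Fix $t_*$ with $q_{t_*}\ge q^*-\varepsilon/2$. Partition the neurons into $n\ge(t_*+1)/\delta$ groups of equal size, up to rounding, and set aside one group $g_0$. We establish (9) at level $t$, for $td<\mu\le P-td$, on every union of groups that omits $g_0$ and at most $t_*-t$ others.

**One refinement step.** For each group $g\subset\mathcal N$, take the level-$t$ vectors on $\mathcal N'=\mathcal N\setminus g$. Put $b=\|u^{\mu-d}\|^2+\|u^{\mu+d}\|^2$ and $r=4\theta^2/b$. With $Y$ centred within $\mathcal N$, define
$$
\hat x_g^\mu=\tanh\Big(\frac{2\theta\sqrt N}{b}\big(Y_{g\mathcal N'}u^{\mu-d}+Y_{\mathcal N'g}^\top u^{\mu+d}\big)\Big).
$$
By (9), $2\theta^2q_t-o(1)\le r\le K$. By Lemma 1, $\hat x_g^\mu$ is within $o(1)\sqrt N$ of the vector $\tanh(rx_i^\mu+\sqrt r\xi_i)$, where
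$$
\xi_i=\sqrt{N/b}\sum_{j\in\mathcal N'}\big(Z_{ij}u_j^{\mu-d}+Z_{ji}u_j^{\mu+d}\big).
$$
Given the subnetwork $\mathcal N'$, the $\xi_i$ are i.i.d., standardised and independent of $X_g$. Their law is close to Gaussian by the Berry–Esseen theorem, since $\|u^{\mu\pm d}\|_\infty\approx0$.

Use Hoeffding's inequality for pattern $\mu$, (F2) for the other patterns, and the identity $\mathbb E\tanh^2(r+\sqrt rz)=F(r)$. This gives
$$
X_g^\top\hat x_g^\mu/|g|\approx F(r)e_\mu,\qquad\|\hat x_g^\mu\|^2/|g|\approx F(r). \tag{10}
$$
The new failure probabilities are exponentially small, so (10) holds for all $\mu$ together. The vector equal to $\sqrt N\hat x_g^\mu/(|\mathcal N|F(r))$ on each $g\subset\mathcal N$ satisfies (9) at level $t+1$.

At the last level, output the $\hat x_g^\mu$, with zeros on $g_0$ and for the omitted patterns. By (10), the error is at most $1-q_{t_*}+2t_*/P+o(1)$ whp. It is bounded, so the same holds in expectation. Only a constant number of subnetworks is used.

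**Aligning the signs.** Let $u,u'$ come from two level-zero runs, on $\mathcal N,\mathcal N'$, with global signs $s,s'$. The matrices $Z_{g_0\mathcal N}$ and $Z_{\mathcal N'g_0}$ are independent of each other and of both runs. By (F2),
$$
\big\langle Y_{g_0\mathcal N}u^1,\;Y_{\mathcal N'g_0}^\top u'^{\,1+2d}\big\rangle\approx ss'\theta^2/n.
$$
We can thus give all runs a common sign whp. Every later step is odd in its input vectors, so the output agrees with the one just analysed up to a global sign. ∎

### No estimator does better: proof of Theorem 2(ii)

Fix $\mu$ and a large constant $\ell$. Reveal all patterns outside the window $|\nu-\mu|\le\ell$. Following the pinning method [23], also reveal the rows $x_1,\dots,x_k$, with $k$ uniform in $\{0,\dots,\lceil\log N\rceil-1\}$. Write $\langle\cdot\rangle$ for the resulting posterior mean, and put $q_\nu=\mathbb E\langle x_N^\nu\rangle^2$. For indices outside $\{1,\dots,P\}$, set $q_\nu=1$.

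By the chain rule, the conditional mutual informations between $x_{k+1}$ and $x_N$ sum over $k$ to at most $(2\ell+1)\log2$. Exchangeability and Pinsker's inequality then give, for the posterior covariances,
$$
\frac1{N^2}\sum_{j,j'}\mathbb E\|\operatorname{Cov}(x_j,x_{j'})\|\to0. \tag{11}
$$
The same holds for the posterior $\langle\cdot\rangle_-$ of the network with neuron $N$ deleted.

**A cavity inequality.** For $\nu$ in the window, we claim
$$
q_\nu\le F\big((q_{\nu-d}+q_{\nu+d})/\Delta\big)+o(1). \tag{12}
$$
Reveal in addition every coordinate of $x_N$ except $\xi=x_N^\nu$. This can only increase the left side. For a synapse $e$ between $N$ and $j$, write $W_e=b_e+\omega_e/\sqrt N$, where $b_e$ collects the terms with both pattern indices outside the window. Then $b_e$ is known and $\mathbb Eb_e^2\le K\alpha$. The term $\omega_e$ is bounded, and is affine in each of $\xi$ and $x_j$.

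The likelihood ratio of a synapse is
$$
\frac{dP_{b+t}}{dP_b}=\mathbb E\big[e^{t\zeta/\sigma^2-t^2/2\sigma^2}\,\big|\,J\big]=1+t\mathsf s_b+O(t^2).
$$
By Jensen's inequality, this expansion holds in every $L^p(P_b)$, $p<\infty$, uniformly in $b$, and the scores have uniformly bounded moments. Dominated convergence shows that $\mathcal I$ is continuous, and $\mathcal I\le\sigma^{-2}$. For $t,t'=O(N^{-1/2})$, two such ratios have inner product $1+\mathcal I(b)tt'+O(N^{-3/2})$.

Fix $\xi$. Let $\mathcal L(x)$ be the product of these ratios over the synapses of neuron $N$, when the other rows are $x$. Under $\bigotimes_eP_{b_e}$, the inner product of $\mathcal L(x)$ and $\mathcal L(x')$ is $e^{\mathcal R(x,x')}+O(N^{-1/2})$, where
$$
\mathcal R(x,x')=\frac1N\sum_e\mathcal I(b_e)\,\omega_e(x)\,\omega_e(x').
$$
Let $\bar x=\langle x\rangle_-$, and let $x,x'$ be independent posterior samples. The function $\mathcal R$ is bounded. By (11), both $\mathcal R(x,x')$ and $\mathcal R(x,\bar x)$ differ from $\mathcal R(\bar x,\bar x)$ by a quantity tending to zero in mean square. Expanding the square shows that $\langle\mathcal L\rangle_--\mathcal L(\bar x)\to0$ in $L^2$.

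Up to vanishing total variation, the synapses are therefore independent given $\xi$, with the other rows replaced by $\bar x$. In this product experiment, the expansion above and the central limit theorem apply. The log-likelihood ratio for $\xi$ is asymptotically $\mathcal N(2r\xi,4r)$, where
$$
r=\frac1N\sum_{j<N}\Big[\mathcal I(b_{Nj})(C\bar x_j)_\nu^2+\mathcal I(b_{jN})(C^\top\bar x_j)_\nu^2\Big].
$$
Hence $q_\nu\le\mathbb EF(r)+o(1)$. Deleting a neuron removes information, and $\mathbb E|\mathcal I(b_e)-1/\Delta|=o(1)$. Thus $\mathbb Er\le(q_{\nu-d}+q_{\nu+d})/\Delta+o(1)$. Concavity of $F$ proves (12).

**Conclusion.** Start from $q_\nu\le1$ and apply (12) $\ell$ times on shrinking windows. The iterates of $q\mapsto F(2q/\Delta)$ from 1 decrease to $q^*$. For large $\ell$, this gives $q_\mu\le q^*+\varepsilon/2+o(1)$.

Any estimate $\hat x$ of $x^\mu$ may be clipped to $[-1,1]^N$ without increasing its error. By (11), $\mathbb E|\hat x\cdot(x^\mu-\langle x^\mu\rangle)|/N\to0$. Also $\|\hat x\|^2-2|\hat x\cdot\langle x^\mu\rangle|\ge-\|\langle x^\mu\rangle\|^2$. Therefore
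$$
\frac1N\,\mathbb E\min_\pm\|\hat x\pm x^\mu\|^2\ge1-q_\mu-o(1).
$$
All bounds are uniform in $\mu$, and averaging proves the claim. ∎

### Every load below one: proof of Theorem 3

Here constants may depend on $\alpha<1$, and $o(1)$ refers only to $N\to\infty$. Write $v_\mu=Ve_\mu$, $Y_0=VSV^\top$ and $\Gamma=V^\top V=I+G$. Let $\Pi$ project onto the span of the patterns.

Whp, $\|V\|\le2$ [20] and $\max_{\mu,\nu}|G_{\mu\nu}|=o(1)$. A random sign matrix with aspect ratio bounded away from one has smallest singular value of order $\sqrt N$, except with exponentially small probability [24]. A union bound gives $\beta,\kappa>0$ such that $V$ has smallest singular value at least $\kappa$ after deleting any set of at most $\beta N$ rows. By duality, for $\rho=\sqrt{1-\kappa^2/4}<1$,
$$
\|\Pi z\|\le\rho\|z\|\quad\text{whenever }|\operatorname{supp}z|\le\beta N. \tag{13}
$$

The matrices $Y_0$ and $(Y_0\;\;Y_0^\top)$ have ranks $P-1$ and $P$, and their non-zero singular values are at least $\kappa^2$. Truncated singular value decompositions of the observed matrices therefore give $\Pi$, the pseudo-inverse $Y_0^+$, and the projectors onto the row and column spaces of $Y_0$, each within $K\varepsilon$. The algorithm uses these estimates in the formulas below.

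**Correcting an estimate.** Choose $b>0$ with $(1+b)\rho<1$. Let $\psi(z)$ be $(1+b)z$ with its coordinates clipped to $[-N^{-1/2},N^{-1/2}]$. This map fixes each $v_\mu$ and is $(1+b)$-Lipschitz.

If $\|z-v_\mu\|\le\varepsilon_1:=b\sqrt\beta/(1+b)$, then $\psi(z)-v_\mu$ has at most $\beta N$ non-zero entries. By (13), the estimated projector satisfies
$$
\|\hat\Pi\psi(z)-v_\mu\|\le(1+b)\rho\,\|z-v_\mu\|+K\varepsilon.
$$
For small $\varepsilon_0$, iterating this map $O(\log N)$ times reduces any error of at most $\varepsilon_1$ to $K_1\varepsilon+1/N$. The constant $K_1$ does not depend on the starting point.

**Finding the ends.** Let $\tilde v_\mu=V\Gamma^{-1}e_\mu$ be the dual basis. Within the pattern span, the orthogonal complement of the column space of $Y_0$ is spanned by $\tilde v_1$. Since $Y_0\tilde v_1=v_2$, $\|\tilde v_1\|\le1/\kappa$ and $\|v_2\|=1$, we obtain $\pm v_2$ within $K\varepsilon$. Using the transpose gives $\pm v_{P-1}$.

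**Advancing by two steps.** Suppose $c\in\mathbb R^P$ has $c_P=0$. Within the pattern span, the solutions of $Y_0^\top z=Vc$ are $z=V\Gamma^{-1}Sc+t\tilde v_1$. They satisfy $Y_0z=VS^2c+tv_2$. Define
$$
B=(I-v_2v_2^\top)\,Y_0(Y_0^\top)^+.
$$
This is a variant of the cosquare used to classify bilinear forms [25]. For every $c$,
$$
BVc=VS^2c-(e_2^\top\Gamma S^2c)\,v_2+O(|c_P|). \tag{14}
$$
In particular, $Bv_\mu=v_{\mu+2}+o(1)$ uniformly for $\mu\le P-2$. Likewise, $(I-v_{P-1}v_{P-1}^\top)Y_0^\top Y_0^+$ moves two steps backwards.

For small $\varepsilon_0$, either move takes a corrected estimate to within $\varepsilon_1$ of the next pattern, where it can be corrected again. One pattern thus yields all patterns of the same parity. Starting from $v_2$ gives the even ones.

**Changing parity.** Fix $j\ge1$ and indices $\mu,\nu$. Any sum $\sum_\iota G_{\mu,\iota+j}G_{\iota\nu}$ over an interval of indices tends to zero in probability. To see this, condition on $x^\mu,x^\nu$ and discard the at most four terms in which $\iota$ or $\iota+j$ lies in $\{\mu,\nu\}$. The remaining terms are centred and uncorrelated, with variance $N^{-2}$.

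Fix $\ell$, and suppose $P\ge2\ell+2$. This estimate and (14) give, by induction, $B^kY_0v_{2l}=VS^{2k+1}\Gamma e_{2l}+o(1)$ whenever $l\ge1$ and $k+l\le\ell$. Hence
$$
\frac1\ell\sum_{l=1}^\ell B^{\ell-l}Y_0v_{2l}=v_{2\ell+1}+\frac1\ell V\sum_{l=1}^\ell S^{2(\ell-l)+1}Ge_{2l}+o(1).
$$
The vectors in the last sum have norm at most 3. By the same estimate, their pairwise inner products are $o(1)$. The error is thus at most $6/\sqrt\ell+o(1)$.

Choose $\ell$ with $6/\sqrt\ell<\varepsilon_1/2$. Then choose $\varepsilon_0$ so small that using estimated matrices and vectors adds at most $\varepsilon_1/4$. Correction recovers $v_{2\ell+1}$, with the same sign as $v_2$, and moving in both directions gives all odd patterns.

Finally, round each estimate to its signs. The number of wrong entries is at most $N(K_1\varepsilon+1/N)^2$. This is below one if $K_1\varepsilon\le1/N$, and at most $4K_1^2\varepsilon^2N$ otherwise. All probabilistic events concern $X$ alone, so the conclusion holds for every permitted $Y$. ∎
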